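# A short proof of the stability of controlled trajectories under tightening of state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Aubin-Frankowski on systems with unbounded controls and time-varying state constraints. Under growth, regularity and inward-pointing assumptions, a feasible trajectory with a strictly feasible initial point is a uniform limit of trajectories interior to tightened constraints. Under a Hölder selection assumption, the controls converge in $L^2$, and so their quadratic costs converge. We take the inward-pointing condition in the form that the original proof uses, in which an inward velocity stays inward for a short time. The printed form is weaker. We show that it suffices for time-invariant constraints and for nondegenerate $C^1$ constraints, and that in general the theorem is false with it.

## 1. Introduction

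Let $f:[0,T]\times\mathbb R^N\times\mathbb R^M\to\mathbb R^N$ and $h:[0,T]\times\mathbb R^N\to\mathbb R^P$, and let $(\bar x,\bar u)$ solve

$$x'(t)=f(t,x(t),u(t))\quad\text{for a.e. }t\in[0,T],\tag{1}$$

$$h(t,x(t))\le0\quad\text{for all }t\in[0,T],\tag{2}$$

with $h(0,\bar x(0))<0$. Interior approximation schemes replace (2) by

$$x(t)\in\mathcal A_{\epsilon,t}:=\{x\mid \epsilon+h(t,x)\le0\}.\tag{3}$$

To justify them, one needs solutions of (1) and (3) that start at $\bar x(0)$, stay near $\bar x$, and have nearly the same control cost. Their existence is Theorem 1 of Aubin-Frankowski (2022), whose arXiv text we cite as [AF].

The basic device is to push inward briefly and then follow the reference with a delay. It goes back at least to Soner (1986). Bettiol, Frankowska and Vinter (2012) used it to obtain linear distance estimates for closed constraint sets and bounded dynamics that are absolutely continuous from the left in time. Bettiol and Vinter (2018) treat bounded variation in time, and Basco (2023) treats moving constraints. We keep this device. The comparison curve and the use of Fubini's theorem in Section 3 come from Bettiol et al. (2012), as they do in [AF].

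The theorem asks for no rate of convergence, and this allows three simplifications.

- We never modify the reference. This removes the intermediate trajectories, their extensions to $[0,T]$, and the recursion on their constraint violations.
- One first-exit inequality covers both the push and the delay. It replaces their separate Gronwall estimates and the coupled constants that go with them.
- The controls converge strongly, by continuity of translations in $L^2$. The cost therefore needs no estimate of its own.

One hypothesis has to be corrected. The proof in [AF] uses a stronger inward-pointing condition than the one printed there, and the example in Section 2 shows that the printed statement is false for Lipschitz moving constraints. We prove the theorem with the condition that is actually used.

## 2. Main result

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball in any dimension, and $d_A$ for the distance to a set $A$. Inequalities between vectors hold componentwise. Set

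$$L:=\|\bar x\|_{L^\infty(0,T)},\qquad \mathcal A_\epsilon:=\{(t,x)\mid t\in[0,T],\ x\in\mathcal A_{\epsilon,t}\}.$$

All times lie in $[0,T]$, and functions in $L^p_+$ take values in $[0,\infty)$. A *process* is a solution $(x,u)$ of (1) with $x$ absolutely continuous and $u\in L^2$.

We adopt the usual conventions, which are implicit in [AF]: $f$ is measurable in $t$ and continuous in $(x,u)$, and $h$ is continuous in $x$. The reference $(\bar x,\bar u)$ is a process satisfying (2) and $h(0,\bar x(0))<0$.

**(H-1)** (Approximation of the constraint sets) For each $\lambda>0$ there is $\epsilon>0$ such that $d_{\mathcal A_{\epsilon,t}}(x)\le\lambda$ whenever $(t,x)\in\mathcal A_0$ and $|x|\le L$.

**(H-2)** (Continuity of the boundaries) There are $\epsilon_0>0$, $\Delta_0>0$ and a continuous $\omega_{\mathcal A}\ge0$ with $\omega_{\mathcal A}(0)=0$ such that

$$|d_{\partial\mathcal A_{\epsilon,t+\delta}}(x)-d_{\partial\mathcal A_{\epsilon,t}}(x)|\le\omega_{\mathcal A}(\delta)$$

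whenever $\epsilon\le\epsilon_0$, $\delta\in[0,\Delta_0]$, $(t,x)\in\mathcal A_0$ and $|x|\le2L$.

**(H-3)** (Growth) There is $\theta\in L^2_+$ such that $|f(t,x,u)|\le\theta(t)(1+|x|+|u|)$ everywhere.

**(H-4)** (Inward velocities) There are positive $\epsilon_0,M_u,M_v,\xi,\eta$ with the following property. Let $\epsilon\le\epsilon_0$ and $(t,x)\in\mathcal A_\epsilon\cap(\partial\mathcal A_\epsilon+\{0\}\times\eta\mathbb B)$ with $|x|\le1+2L$. Then there is $u\in M_u\mathbb B$ such that $v:=f(t,x,u)\in M_v\mathbb B$ and

$$y+\delta(v+\xi\mathbb B)\subset\mathcal A_{\epsilon,s+\delta}\tag{4}$$

for all $s\in[t,t+\xi]$, $\delta\in[0,\xi]$ and $y\in(x+\xi\mathbb B)\cap\mathcal A_{\epsilon,s}$.

**(H-5)** (Absolute continuity from the left) There are $\gamma\in L^1_+$ and $\beta_u\in L^2_+$ such that, whenever $s<t$, $|x|\le1+2L$ and $|u_s|\le M_u+|\bar u(s)|$, some $u_t\in u_s+\beta_u(s)\mathbb B$ satisfies

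$$|f(t,x,u_t)-f(s,x,u_s)|\le\int_s^t\gamma.$$

**(H-6)** (Lipschitz continuity) There is $k_f\in L^1_+$ such that $f(t,\cdot,u)$ is $k_f(t)$-Lipschitz on $(1+L)\mathbb B$ whenever $|u|\le M_u+|\bar u(t)|$.

**(H-7)** (Hölder selection) For some $\alpha\in(0,1]$ and $k_u\in L^2_+$, (H-5) holds with $(t-s)^\alpha k_u(s)$ in place of $\beta_u(s)$.

**Theorem 1.** *Assume (H-1)–(H-6). For every small enough $\epsilon>0$ there is a process $(x^\epsilon,u^\epsilon)$ with $x^\epsilon(0)=\bar x(0)$ and $x^\epsilon(t)\in\operatorname{Int}\mathcal A_{\epsilon,t}$ for all $t\in[0,T]$, and*

$$\|x^\epsilon-\bar x\|_{L^\infty(0,T)}\to0\quad\text{as }\epsilon\to0.$$

*If (H-7) also holds, the processes can be chosen so that in addition $u^\epsilon\to\bar u$ in $L^2(0,T)$. In particular,*

$$\|R^{1/2}u^\epsilon\|_{L^2(0,T)}^2\to\|R^{1/2}\bar u\|_{L^2(0,T)}^2$$

*for every continuous map $R$ from $[0,T]$ to the positive semidefinite $M\times M$ matrices.*

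The conclusions of [AF] for a tolerance $\lambda$ follow by taking $\epsilon$ small.

**Discussion of the assumptions.** Only (H-4) and (H-6) differ from the hypotheses printed in [AF].

Our (H-6) is weaker. In [AF], the ball of states is larger, $k_f\in L^2$, and either $\bar u$ is bounded or the Lipschitz bound holds for all controls. Both alternatives are covered here. The controls supplied by (H-5) may lie outside the range of (H-6), and we never apply (H-6) to them.

The printed form of (H-4), which we call (H-4°), requires (4) only for $s=t$. However, the end of Case 2.2 in [AF] applies the velocity chosen at time $t_0$ to points of the constraint set at later times, and this is (H-4). The two forms coincide when $h$ does not depend on $t$.

They also agree, up to the constants, when $h$ is $C^1$ and the gradients $\nabla_xh_i$ of the active constraints are linearly independent at each point of $\mathcal A_0$. Otherwise there would be $\epsilon_n\to0$, $(t_n,x_n)\to(t,x)\in\mathcal A_0$ and velocities $v_n\to v$, given by (H-4°), that fail (H-4) with $1/n$ in place of $\xi$. The implicit function theorem gives $y_n\to x$ with $h_i(t_n,y_n)=-\epsilon_{n,i}$ for all $i$ active at $(t,x)$. Use (4) with $s=t_n$ and $y=y_n$, differentiate $h_i$ at $\delta=0$, and let $n\to\infty$. This yields

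$$\partial_th_i+\nabla_xh_i\cdot v\le-\xi|\nabla_xh_i|<0\quad\text{at }(t,x).$$

Near $(t,x)$, these $h_i$ thus decrease in all directions close to $(1,v)$, while the others stay below a negative constant. So $v_n$ cannot fail for large $n$.

**Idea of the proof.** We work on the intervals of a fixed partition. Far from the boundary we keep $\bar u$. Near it, we push inward for a time $\delta$ that tends to zero more slowly than the error inherited so far, and then replay the reference velocity. The resulting curve is the axis of a feasible tube, and steering as close as possible to its velocity keeps the state in that tube.

**Example** (the theorem fails under (H-4°)). This example is not used in the proof. It alternates between two directions on geometric time scales, in the spirit of the counterexamples to linear estimates of Bettiol, Bressan and Vinter (2010) and Bettiol et al. (2012).

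Translate the time interval to $[-1,1]$. In $\mathbb R^2$, take $f(t,x,u)=(|u_1|,|u_2|)$ and $\bar x=\bar u=0$. Then (H-3) and (H-5)–(H-7) are immediate. Let

$$Z=[-1,0]\cup\{2^{-k}\mid k\ge0\},\qquad I_k=(2^{-k-1},2^{-k}).$$

Set $(i(t),j(t))=(1,2)$ on the $I_k$ with $k$ even, and $(i(t),j(t))=(2,1)$ elsewhere. With $S(x)=x_1+x_2$, and superscripts $\pm$ denoting positive and negative parts, define

$$\psi(t,x)=\big(\min\{x_{j(t)},\,d_Z(t)-S(x)^+\}\big)^+,\qquad h(t,x)=\psi(t,x)-\frac{S(x)}4-\frac{t^-}8.$$

Then $h(t,0)\le0$ and $h(-1,0)<0$. Since $0\le\psi\le d_Z$ and $j$ switches only on $Z$, the function $h$ is $2$-Lipschitz in each of $t$ and $x$. It decreases at rate at least $1/4$ along the basis vector $e_{i(t)}$. Hence $\partial\mathcal A_{\epsilon,t}=\{h(t,\cdot)=-\epsilon\}$, and any $x$ is within $4|h(t,x)+\epsilon|$ of this set. This gives (H-1), and (H-2) with $\omega_{\mathcal A}(\delta)=8\delta$.

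To check (H-4°), take $u=v=e_{i(t)}$ and any $y\in\mathcal A_{0,t}$, so that $S(y)\ge-t^-/2$.

- If $[t,t+\delta]$ misses $Z$, neither entry of the minimum increases from $(t,y)$ to $(t+\delta,y+\delta v)$.
- Otherwise $d_Z(t+\delta)\le(\delta-t^-)^+\le S(y+\delta v)^+$, so $\psi(t+\delta,y+\delta v)=0$.

In both cases $h(t+\delta,y+\delta v)\le h(t,y)-\delta/8$. Thus (H-4°) holds with $\xi=1/16$.

Now let $x$ solve (1) and (3) with $x(-1)=0$ and $\epsilon>0$. Its coordinates are nonnegative and nondecreasing. Let $\tau_k$ be the midpoint of $I_k$, and put $\ell_k=d_Z(\tau_k)=2^{-k-2}$ and $S_k=S(x(\tau_k))$. Feasibility at time $0$ gives $S_k\ge4\epsilon$. Feasibility at time $\tau_k$ gives

$$x_{j(\tau_k)}(\tau_k)\le S_k/4\quad\text{whenever }S_k<\ell_k/2.$$

If $S_k<\ell_k/4$, this applies at both $\tau_k$ and $\tau_{k+1}$, to different coordinates. By monotonicity,

$$S_{k+1}\le S_k/4+S_{k+1}/4\le S_k/2<\ell_{k+1}/4.$$

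So $S_0<1/16$ would force $S_k\to0$, which is impossible. Therefore $\|x-\bar x\|_{L^\infty}\ge1/(16\sqrt2)$, however small $\epsilon$ is.

## 3. Proof of Theorem 1

We use two classical facts.

- If $g(t,e)$ is measurable in $t$ and continuous in $e$, where $e$ ranges over a compact metric space, then $\min_eg(t,e)$ is measurable and is attained at a measurable $e(t)$ (Aliprantis and Border, 2006, Theorem 18.19).
- If $F(t,x)$ is measurable in $t$, continuous in $x$, and bounded by $\mu(t)(1+|x|)$ with $\mu\in L^1(a,b)$, then $x'=F(t,x)$ has a solution on $[a,b]$ from any initial point (Carathéodory's theorem; see Filippov, 1988, §1).

The following claim is a sample-and-hold argument of the kind used by Krasovskii and Subbotin (1988).

**Claim 2.** *Let $\varphi\in L^1(a,b)$ and $U(t)=w(t)+\beta(t)\mathbb B$, with $w\in L^2(a,b)$ and $\beta\in L^2_+(a,b)$. Put*

$$D(t,x):=\min_{u\in U(t)}|f(t,x,u)-\varphi(t)|.$$

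*For all $z\in\mathbb R^N$ and $\sigma>0$, there is a process on $[a,b]$ with $x(a)=z$, $u(t)\in U(t)$ and*

$$\Big|x(t)-z-\int_a^t\varphi\Big|\le\sigma+\int_a^tD(s,x(s))\,ds\quad\text{for all }t\in[a,b].$$

**Proof of Claim 2.** By (H-3) and Gronwall's lemma, all trajectories from $z$ with controls in $U$ stay in one closed ball $Q$. Also $|f(t,\cdot,\cdot)|\le\mu(t)$ on $Q\times U(t)$ for some $\mu\in L^1$. Let

$$m_\nu(t):=\max\{|f(t,x,u)-f(t,\hat x,u)|\ :\ x,\hat x\in Q,\ |x-\hat x|\le\nu,\ u\in U(t)\}.$$

Then $m_\nu\le2\mu$, and $m_\nu(t)\to0$ as $\nu\to0$ by uniform continuity. By dominated convergence, we can fix $\nu>0$ with $2\int_a^bm_\nu\le\sigma$.

Cut $[a,b]$ into finitely many intervals on which $\int\mu\le\nu$. On each in turn, let $\hat x$ be the state at the left endpoint, and solve (1) with a measurable control attaining $D(t,\hat x)$. Since $|x(t)-\hat x|\le\nu$,

$$|x'(t)-\varphi(t)|\le D(t,\hat x)+m_\nu(t)\le D(t,x(t))+2m_\nu(t).$$

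Integrating gives the claim. $\square$

If (H-7) is assumed, let $\gamma$ be the function it provides. Fix a finite partition of $[0,T]$, independent of $\epsilon$, so fine that each of its intervals $[a,b]$ has length at most $\min(\xi,\Delta_0)$ and satisfies

$$\omega_{\mathcal A}(t-a)+|\bar x(t)-\bar x(a)|\le\tfrac12\min(\xi,\eta)\quad\text{for }t\in[a,b],\tag{5}$$

$$\int_a^b\gamma+(M_v+\xi)\int_a^bk_f<\frac\xi2.\tag{6}$$

**Step 1: one interval.** Let $[a,b]$ be an interval of the partition. We prove the following.

> Suppose that $z^\epsilon\in\operatorname{Int}\mathcal A_{\epsilon,a}$ and $z^\epsilon\to\bar x(a)$ as $\epsilon\to0$. Then, for small $\epsilon$, there are processes $(x^\epsilon,u^\epsilon)$ on $[a,b]$ with $x^\epsilon(a)=z^\epsilon$ and $x^\epsilon(t)\in\operatorname{Int}\mathcal A_{\epsilon,t}$, such that $x^\epsilon\to\bar x$ uniformly and, under (H-7), $u^\epsilon\to\bar u$ in $L^2(a,b)$.

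We drop the superscript $\epsilon$, and all assertions are made for $\epsilon$ small enough. The sets $\mathcal A_{\epsilon,t}$ grow as $\epsilon$ decreases, so (H-1) gives

$$\rho:=|\epsilon|+|z-\bar x(a)|+\sup_td_{\mathcal A_{\epsilon,t}}(\bar x(t))\to0.$$

*Case 1:* $d_{\partial\mathcal A_{\epsilon,a}}(z)\ge\eta$. Take $u=\bar u$. By (6), $\int_a^bk_f<1/2$. So (H-6) and Gronwall's lemma give $|x-\bar x|\le2\rho$ as long as $|x|\le1+L$, and hence on all of $[a,b]$. By (H-2) at $(a,\bar x(a))$ and (5),

$$d_{\partial\mathcal A_{\epsilon,t}}(\bar x(t))\ge\eta-\rho-\eta/2>2\rho.$$

The ball $\bar x(t)+2\rho\mathbb B$ meets $\mathcal A_{\epsilon,t}$ and misses its boundary. Being connected, it lies in $\operatorname{Int}\mathcal A_{\epsilon,t}$, and so does $x(t)$.

*Case 2:* $d_{\partial\mathcal A_{\epsilon,a}}(z)<\eta$. Since $\{a\}\times\partial\mathcal A_{\epsilon,a}\subset\partial\mathcal A_\epsilon$, (H-4) applies at $(a,z)$. It gives a control $u_0$ and a velocity $v=f(a,z,u_0)$. Put $\delta:=\sqrt\rho$, so that $\delta<b-a$ and $4\rho\le\xi\delta/2$. The time, state and control to be replayed at time $t$ are

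$$(r,c,w)(t):=\begin{cases}(a,\ z,\ u_0)&\text{if }t<a+\delta,\\ (t-\delta,\ \bar x(t-\delta),\ \bar u(t-\delta))&\text{if }t\ge a+\delta.\end{cases}$$

As $\epsilon\to0$, we have $c\to\bar x$ uniformly. We also have $w\to\bar u$ in $L^2(a,b)$, because $|u_0|\le M_u$ and translations are continuous in $L^2$.

Let $p(t):=t-r(t)=\min(t-a,\delta)$, $\varphi:=f(r,c,w)$ and

$$y(t):=z+\int_a^t\varphi=c(t)+p(t)v+\mathbf 1_{\{t\ge a+\delta\}}\,(z-\bar x(a)).$$

Choose $\sigma\in(0,\rho]$ with $z+2\sigma\mathbb B\subset\mathcal A_{\epsilon,a}$, and define the tube

$$\mathcal T(t):=y(t)+\kappa(t)\mathbb B,\qquad\kappa(t):=\tfrac\xi2\,p(t)+2\sigma.$$

The formula for $y$ gives

$$|x-c(t)|\le(M_v+\xi)p(t)+2\sigma\quad\text{for all }x\in\mathcal T(t).\tag{7}$$

Thus the tube shrinks uniformly to $\bar x$. In particular, $\mathcal T(t)$ and $c(t)$ lie in $(1+L)\mathbb B$.

*The tube is feasible.* For $t<a+\delta$, (4) with $s=a$ gives

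$$\mathcal T(t)=(z+2\sigma\mathbb B)+(t-a)\big(v+\tfrac\xi2\mathbb B\big)\subset\mathcal A_{\epsilon,t}.$$

For $t\ge a+\delta$, pick $q\in\mathcal A_{\epsilon,t-\delta}$ within $\rho$ of $\bar x(t-\delta)$. By (5), $|q-z|\le2\rho+\xi/2\le\xi$. Then (4) with $s=t-\delta$ gives

$$\mathcal T(t)\subset q+\delta v+\big(4\rho+\tfrac\xi2\delta\big)\mathbb B\subset q+\delta(v+\xi\mathbb B)\subset\mathcal A_{\epsilon,t}.$$

*A trajectory stays in the tube.* Let $\beta(t):=\delta^\alpha k_u(r(t))$ if (H-7) is assumed, and $\beta(t):=\beta_u(r(t))$ otherwise. Let $(x,u)$ be the process given by Claim 2 for these $\varphi,w,\beta,z,\sigma$.

Suppose that $|x-y|$ reaches $\kappa$, and let $t>a$ be the first time it does. For $a<s\le t$, apply (H-5) or (H-7) at the state $x(s)$, between the times $r(s)$ and $s$. Then apply (H-6) at time $r(s)$ with the control $w(s)$. This gives

$$D(s,x(s))\le\int_{r(s)}^s\gamma+k_f(r(s))\,|x(s)-c(s)|.\tag{8}$$

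A given time belongs to $[r(s),s]$ only for a set of $s\in[a,t]$ of measure at most $p(t)$. By Fubini's theorem, the first term on the right of (8) therefore has integral at most $p(t)\int_a^b\gamma$ over $[a,t]$. For the second term, set

$$K:=\int_a^bk_f(r(s))\,ds\le\delta k_f(a)+\int_a^bk_f.$$

Since $\delta\to0$, (6) gives $\int_a^b\gamma+(M_v+\xi)K<\xi/2$, and in particular $K<1/2$. As $p$ is nondecreasing, Claim 2 together with (7) and (8) yields

$$\kappa(t)=|x(t)-y(t)|\le\sigma+\Big(\int_a^b\gamma+(M_v+\xi)K\Big)p(t)+2\sigma K<\kappa(t),$$

a contradiction.

Hence $x(t)\in\operatorname{Int}\mathcal T(t)\subset\operatorname{Int}\mathcal A_{\epsilon,t}$ on $[a,b]$, and $x\to\bar x$ uniformly. Under (H-7),

$$\|u-w\|_{L^2(a,b)}^2\le\delta^{2\alpha}\big(\delta k_u(a)^2+\|k_u\|_{L^2(0,T)}^2\big)\to0,$$

so $u\to\bar u$ in $L^2(a,b)$. This completes Step 1.

**Step 2: concatenation.** Since $h(0,\bar x(0))<0$, the point $z^\epsilon=\bar x(0)$ lies in $\operatorname{Int}\mathcal A_{\epsilon,0}$ for small $\epsilon$. So Step 1 applies on the first interval. On each interval, the endpoints $x^\epsilon(b)$ satisfy the hypothesis of Step 1 for the next one. The partition is finite and independent of $\epsilon$, so concatenation gives the required processes on $[0,T]$. Finally, $R$ is bounded, so $u^\epsilon\to\bar u$ in $L^2$ implies $R^{1/2}u^\epsilon\to R^{1/2}\bar u$ in $L^2$. $\blacksquare$

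**Remark.** The functions $k_f,\beta_u,k_u$ may be allowed to be infinite on a null set, as $k_u$ is in the motor example of [AF]. First decrease $\eta$ until $\bar x(0)+\eta\mathbb B\subset\mathcal A_{\epsilon,0}$ for small $\epsilon$, so that the first interval falls under Case 1. Then choose the interior points of the partition outside the null set.
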